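\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\Z{\mathbb Z}
\DeclareMathOperator{\tr}{tr}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\title{Fast rates in sparse time series forecasting\\ without eigenvalue conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to forecast a stationary series as well as its best sparse
autoregressive predictor. Exponential weights reach a fast rate under uniform
mixing, with no guarantee on the computing time. The Lasso is easy to compute,
but its fast rates are proved under a restricted eigenvalue condition, which
cannot be dropped in general regression. We show that it can be dropped in
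one-step forecasting. For a real series, the Lasso on $q$ lags satisfies an oracle
inequality with leading constant one and remainder of order $s\log(q)/n$ against
$s$-sparse predictors. No model and no lower bound on the spectrum are assumed.
The proof requires no Bernstein inequality, so it covers weakly dependent
processes. This answers, for autoregressive predictors, a question of Alquier and
Wintenberger. For a series of dimension $d$, possibly much larger than $n$, a
semidefinite correction of the Lasso reaches the rate $s\log(dq)/n$ in polynomial
time, against norm-bounded predictors whose own errors have a non-degenerate
covariance. We prove that this rate is optimal and that the last restriction
cannot be removed.
\end{abstract}

\section{Intro}

A useful forecast often depends on a few past values, at unknown and possibly
distant lags. In statistical learning one asks for a procedure that predicts as
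well as the best such sparse predictor, without assuming that the series obeys
any model. With $n$ observations, $q$ candidate lags and $s$ useful ones, the
hope is to lose only $s\log(q)/n$. Two lines of work pursue this objective.
\begin{itemize}
\item In the PAC-Bayesian approach, one averages over all the supports. Alquier
and Wintenberger \cite{AW} obtained in this way a rate $1/n$, up to a logarithm,
for bounded $\phi$-mixing series with $\sum_r\sqrt{\phi_r}<\infty$. Their
remainder contains a factor at least of order $q$, and the unconstrained
minimizer of the risk must lie in a given $\ell_1$-ball. They asked whether fast
rates hold under weak dependence, where the available Bernstein inequalities were
not sufficient. In that setting \cite{AWb,ALW} give the rate $1/\sqrt n$. Later,
\cite{W15} obtained fast rates for ordinary least squares under a coupling
condition on trajectories, and \cite{HS} proved a Bernstein inequality with a
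logarithmic loss under geometric decay of the dependence.
\item In the penalized approach, one solves a convex problem, usually the Lasso.
Fast rates are known under many dependence conditions
\cite{NR,BM,KC,WLT,ASW}, including for misspecified models \cite{WLT,ASW}. These
bounds involve the inverse of a restricted eigenvalue of the covariance of the
lags, typically controlled by a lower bound on the spectral density. The
efficient online methods of \cite{GW} also assume some curvature of the risk.
\end{itemize}

In regression, the eigenvalue condition is regarded as the price of tractability.
Without it the Lasso can be stuck at the rate $1/\sqrt n$ \cite{DHL}, and there
are conditional lower bounds for polynomial-time methods \cite{ZWJ,BDT}.

Our starting point is that forecasting is different, because the response is the
next term of the sequence that forms the design. Suppose that some combination of
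past values is nearly zero. By stationarity, the same relation holds after a shift
that brings in the value to be predicted, and so it carries information on that
value. We prove that the resulting gain pays for the loss due to ill-conditioning.
\begin{itemize}
\item For a real series, the Lasso collects this gain by itself
(Theorem~\ref{thm1}). In its oracle inequality, the restricted eigenvalue is
replaced by $R(\theta)/(1+\|\theta\|_1)^2$, where $R(\theta)$ is the risk of the
competitor $\theta$.
\item For a vector series, one semidefinite program collects the gain, with
constants that do not depend on the dimension (Theorem~\ref{thm2}).
\end{itemize}
Both theorems are deterministic. They only require each autocovariance to be
estimated with accuracy $\delta$, and their remainders are of order $s\delta^2$.
Thus Hoeffding's inequality, which gives slow rates in \cite{AWb,ALW}, gives fast
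rates here. In contrast with \cite{AW}, we only consider linear autoregressive
predictors, whose structure is essential to the argument.

Several ingredients are classical. The way we obtain a leading constant one comes
from \cite{KLT}, slow rates from entrywise accuracy go back to \cite{GR}, and
curvature up to a squared $\ell_1$ term is used in \cite{LW}. For an exactly
autoregressive process, the bound on the smallest eigenvalue in terms of the
innovation variance and the coefficients is well known, see \cite{BM}. The new
steps are a stable version of this fact, which we derive from the inversion
formula of Gohberg and Semencul \cite{GS}, and the use of spectral factorization
\cite{WM,Ros} to turn a degenerate design into a lower risk. The semidefinite
description of spectral factors can be found in \cite{MW}.

Section~\ref{sec:context} sets the notation and Section~\ref{sec:method} defines
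the estimators. The oracle inequalities and the lower bounds are stated in
Section~\ref{sec:results}. Examples of processes follow in
Section~\ref{sec:examples}, and computation is discussed in
Section~\ref{sec:impl}. The proofs are in Section~\ref{sec:proofs}, and the
appendix states the published results that they use.

\section{The context}\label{sec:context}

For vectors and matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are
the entrywise norms, and $\|\cdot\|_0$ is the number of non-zero entries. We write
$\|\cdot\|_{\rm op}$ for the operator norm, $\langle N,N'\rangle=\tr(N^\top N')$,
and $\preceq$ for the semidefinite order.

\subsection{The observation}

The sample $X_1,\dots,X_n$ is taken from a series
$X_t=(X_t^1,\dots,X_t^d)^\top$, $t\in\Z$, such that $\E X_tX_u^\top$ is finite and
depends only on $t-u$. Fix $1\le q\le n/2$ and put
\[
Z_t=(X_t^\top,\dots,X_{t-q}^\top)^\top,\qquad
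\Gamma=\E Z_tZ_t^\top,\qquad
\hat\Gamma=\frac1{n-q}\sum_{t=q+1}^nZ_tZ_t^\top .
\]
Matrices of this size are divided into $d\times d$ blocks indexed by $0,\dots,q$.
The matrix $\Gamma$ is block Toeplitz and may be singular. Randomness enters our
results only through the event
\[
\mathcal E_\delta=\{\|\hat\Gamma-\Gamma\|_\infty\le\delta\},\qquad\delta>0 .
\]
Our main application is to the following condition, which for $d=1$ is the weak
dependence assumption of \cite{AWb,ALW}, based on the coefficients of \cite{Rio}.

\begin{dfn}[Weak dependence]
A strictly stationary series satisfies ${\rm WD}(B,\mathcal C)$ if
$\|X_0\|_\infty\le B$ and if, for all coordinates $a,b$, the series
$Y_t=(X_t^a,X_t^b)$ satisfies
\[
\bigl|\E[h(Y_1,\dots,Y_k)\mid Y_t,\,t\le0]-\E h(Y_1,\dots,Y_k)\bigr|\le\mathcal C
\quad\text{a.s.}
\]
for all $k$ and all $h$ such that $|h(y)-h(y')|\le\sum_t\|y_t-y_t'\|_\infty$.
\end{dfn}

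\subsection{Set of predictors}

A parameter is a family $\theta=(\theta_1,\dots,\theta_q)$ of real $d\times d$
matrices. It predicts $X_t$ by $\sum_j\theta_jX_{t-j}$. The error is $P_\theta Z_t$,
where $P_\theta=(I,-\theta_1,\dots,-\theta_q)$. A block row $F=(F_0,\dots,F_q)$ is
identified with the polynomial $F(z)=\sum_jF_jz^j$.

\begin{dfn}[Prevision and empirical risks]
The error covariance, the risk and the empirical risk of $\theta$ are
\[
\Sigma(\theta)=P_\theta\Gamma P_\theta^\top,\qquad
R(\theta)=\tr\Sigma(\theta)=\E\|P_\theta Z_t\|_2^2,\qquad
r(\theta)=\tr(P_\theta\hat\Gamma P_\theta^\top).
\]
\end{dfn}

Let $L(\theta)$ be the largest $\ell_1$-norm of a row of $P_\theta$. When $d=1$,
this is $1+\|\theta\|_1$. For $L,H>1$ we define the compact convex set
\[
\Theta(L,H)=\Bigl\{\theta:\ L(\theta)\le L,\
\max_{|z|=1}\|P_\theta(z)\|_{\rm op}\le H\Bigr\}.
\]
For instance, if all the row and column sums of the entrywise sum
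$\sum_j|\theta_j|$ are at most $b$, then $\theta\in\Theta(1+b,1+b)$, whatever $d$
and $q$.

\section{Description of the method}\label{sec:method}

\begin{dfn}[Lasso]
For $d=1$, let
\begin{equation}\label{lasso}
\hat\theta\in\arg\min_{\theta\in\R^q}
\bigl\{r(\theta)+3\delta\,(1+\|\theta\|_1)^2\bigr\}.
\end{equation}
\end{dfn}

This is a point of the ordinary Lasso path: it minimizes
$r(\theta)+\lambda\|\theta\|_1$ for $\lambda=6\delta(1+\|\hat\theta\|_1)$.

For vector series we add a second step. Write $N\sim N'$ when two block matrices
have the same sums along block diagonals, that is,
$\sum_{j-i=k}N_{ij}=\sum_{j-i=k}N'_{ij}$ for all $k$. Stationarity gives
\begin{equation}\label{sim}
N\sim N'\quad\Longrightarrow\quad\langle\Gamma,N\rangle=\langle\Gamma,N'\rangle .
\end{equation}

\begin{dfn}[Corrected Lasso]
Fix $L,H>1$ and $\sigma>0$. Let $\hat P=P_{\check\theta}$, where
\begin{equation}\label{step1}
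\check\theta\in\arg\min_{\theta\in\Theta(L,H)}
\bigl\{r(\theta)+3L\delta\|\theta\|_1\bigr\}.
\end{equation}
Let $(\hat N,\hat V)$ maximize
\[
J(N,V)=\frac{\sigma^2}2\tr(N_{00}-I)-\langle\hat\Gamma,V\rangle-\delta\|V\|_1
\]
over the real symmetric matrices of size $d(q+1)$ such that
\begin{equation}\label{step2}
N\succeq0,\qquad V\succeq0,\qquad N\sim\hat P^\top\hat P+V,\qquad
I\preceq N_{00}\preceq5H^2I .
\end{equation}
With $\hat N_{0\cdot}$ the first block row of $\hat N$, define $\tilde\theta$ by
\[
P_{\tilde\theta}=\hat P+\frac1{5H^2}\bigl(\hat N_{0\cdot}-\hat N_{00}\hat P\bigr).
\]
\end{dfn}

The first block of the last expression is $I$, so $\tilde\theta$ is again a linear
predictor on $q$ lags. It need not be sparse or belong to $\Theta(L,H)$. The
maximum exists, since $(\hat P^\top\hat P,0)$ is feasible and the feasible pairs
with $J\ge0$ form a compact set.

The matrix $V$ gathers directions in which the series has little variance, so it
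can be added to the quadratic form of the risk at little cost. By \eqref{sim}, the
sum can then be rearranged so as to put more weight $N_{00}$ on the present value.
The last formula converts this surplus into a smaller risk.

\section{Theoretical results}\label{sec:results}

\begin{thm}[Oracle inequality for the Lasso]\label{thm1}
Let $d=1$. On $\mathcal E_\delta$, for every $\theta\in\R^q$,
\[
R(\hat\theta)\le R(\theta)+\min\left\{4L(\theta)^2\delta,\
2187\,\frac{L(\theta)^4}{R(\theta)}\,\|\theta\|_0\,\delta^2\right\},
\]
the second term in the minimum being $+\infty$ if $R(\theta)=0$.
\end{thm}

\begin{thm}[Oracle inequality in any dimension]\label{thm2}
On $\mathcal E_\delta$, for every $\theta\in\Theta(L,H)$ such that
$\Sigma(\theta)\succeq\sigma^2I$,
\[
R(\tilde\theta)\le R(\theta)+450\,\frac{L^2H^4}{\sigma^2}\,\|\theta\|_0\,\delta^2 .
\]
\end{thm}

In both theorems the series is an arbitrary second-order stationary one. The
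condition $\Sigma(\theta)\succeq\sigma^2I$ bears on the errors of the competitor
at a single date. It holds for all $\theta$ as soon as the linear innovation has
covariance at least $\sigma^2I$, and this allows the spectral density to vanish.
The constants have not been optimized.

From now on, $\varepsilon\in(0,1)$ and $\ell=\log\{4d^2(q+1)^2/\varepsilon\}$.
Proposition~\ref{prop:delta} below gives the following answer to the question of
\cite{AW}.

\begin{cor}[Fast rates under weak dependence]\label{cor}
Assume ${\rm WD}(B,\mathcal C)$ and take $\delta=6B(B+\mathcal C)\sqrt{\ell/n}$.
There is a numerical constant $c$ such that, with probability at least
$1-\varepsilon$,
\[
R(\tilde\theta)\le
\inf_{\substack{\theta\in\Theta(L,H)\\ \Sigma(\theta)\succeq\sigma^2I}}
\left\{R(\theta)+c\,\frac{B^2(B+\mathcal C)^2L^2H^4}{\sigma^2}\,
\frac{\|\theta\|_0\,\ell}{n}\right\}
\]
and, if $d=1$,
\[
R(\hat\theta)\le\inf_{\theta\in\R^q}
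\left\{R(\theta)+c\,\frac{B^2(B+\mathcal C)^2(1+\|\theta\|_1)^4}{R(\theta)}\,
\frac{\|\theta\|_0\,\ell}{n}\right\}.
\]
\end{cor}

The window and the dimension appear only in the logarithm. The Lasso needs to know
neither the sparsity, nor the norm, nor the risk of the oracle.

\begin{thm}[Lower bounds]\label{thm3}
Let $\theta^\dagger$ be any estimator of a linear predictor on $q$ lags.
\begin{enumerate}
\item[(i)] Let $1\le q_0\le q$, $M=d^2q_0$ and $1\le s\le M/4$, with
$q_0^2s^2\log(M/s)\le50n$. There are a series satisfying ${\rm WD}(1,2)$ and a
$\theta\in\Theta(2,2)$, with $\|\theta\|_0\le s$ and
$\Sigma(\theta)\succeq\frac34I$, such that
\[
\P\left\{R(\theta^\dagger)-R(\theta)\ge\frac{s\log(M/s)}{4800\,n}\right\}\ge\frac17 .
\]
\item[(ii)] Let $d=2$ and $n^{-1/3}\le\sigma\le1/2$. There are a series satisfying
${\rm WD}(1,4)$ and a $\theta\in\Theta(2,2)$, with $\|\theta\|_0=1$ and
$\Sigma(\theta)\succeq\sigma^2I$, such that
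\[
\P\left\{R(\theta^\dagger)-R(\theta)\ge\frac1{16\,\sigma n}\right\}\ge\frac14 .
\]
\end{enumerate}
\end{thm}

Take $q_0=\min(q,\lfloor n^{1/4}\rfloor)$ in (i). If $M\ge16$, $s\le\sqrt M$ and
$s^2\log M\le\sqrt n$, the lower bound is of order $s\log(dq)/n$. In this range
the rate of Corollary~\ref{cor} is minimax, logarithm included. By (ii), the
constant of Theorem~\ref{thm2} must diverge as $\sigma\to0$, even with unlimited
computing time.

\begin{rmk}
In \cite{AW}, the minimizer $\overline\theta$ of $R$ is assumed to satisfy
$\|\overline\theta\|_1<b$. For autoregressive predictors this already implies
$\Gamma\succeq R(\overline\theta)(1+b)^{-2}I$, by Lemma~\ref{lem:GS} below with
$\eta=0$. We assume nothing on $\overline\theta$, and the restricted eigenvalue
condition may really fail. The proof of Theorem~\ref{thm1} shows that, where this
failure would matter, the Lasso is already better than $\theta$.
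\end{rmk}

Stationarity of the design is not enough to explain Theorem~\ref{thm1}. The same
estimator has a slow rate when it forecasts two steps ahead.

\begin{prop}[Failure at horizon two]\label{prop:two}
Let $d=1$, $\delta\le1$ and $q\ge8\delta^{-1/3}$, and add the constraint
$\theta_1=0$ in \eqref{lasso}. There are a series satisfying ${\rm WD}(4,26)$ and
a $\theta$ with $\theta_1=0$, $L(\theta)=3/2$, $R(\theta)=2$ and
$\|\theta\|_0\,\delta^2\le8\delta^{5/3}$, such that
$R(\hat\theta)-R(\theta)\ge\delta/432$ on $\mathcal E_\delta$.
\end{prop}

\section{Some examples of processes}\label{sec:examples}

\begin{prop}\label{prop:delta}
We have $\P(\mathcal E_\delta)\ge1-\varepsilon$ in each of the following cases.
\begin{enumerate}
\item[(i)] The series satisfies ${\rm WD}(B,\mathcal C)$ and
$\delta=6B(B+\mathcal C)\sqrt{\ell/n}$.
\item[(ii)] The series is centered Gaussian,
${\rm Var}(\sum_tc_tX_t^a)\le K\sum_tc_t^2$ for all $a$ and all finite sequences
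$(c_t)$, $\ell\le n$, and $\delta=14K\sqrt{\ell/n}$.
\end{enumerate}
\end{prop}

\subsection{Weakly dependent processes}

The following real series satisfy ${\rm WD}$, see \cite[Section 4.2]{AWb}.
A bounded $\phi$-mixing series does with $\mathcal C=2B\sum_r\phi_r$, which covers
all the processes of \cite{AW}. A linear process $X_t=\sum_{j\ge0}a_j\xi_{t-j}$
with iid innovations bounded by $1$ does with $\mathcal C=2\sum_jj|a_j|$. So do
Lipschitz Bernoulli shifts with bounded innovations and time-reversed expanding
maps. Many of these series are not mixing.

\subsection{Gaussian processes}

Case (ii) asks only for an upper bound on the spectral density of each coordinate.
It includes the Gaussian autoregressions that are simulated in \cite{AW} but are
outside the scope of the theorem there.

\subsection{Degenerate spectra}

Neither case requires invertibility. For $X_t=\xi_t-\xi_{t-1}$, the covariance
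matrix of $s$ consecutive lags has an eigenvalue of order $s^{-2}$, and further
differencing makes it smaller. Seasonal differences of a stationary series have
spectral zeros, and the increments of a cointegrated system have a singular
spectral density at the origin. Our remainders do not depend on the number or on
the order of these zeros.

\section{Implementation}\label{sec:impl}

The $\ell_1$-norm of the Lasso solution $\hat\theta_\lambda$ is continuous and
non-increasing in $\lambda>0$. Hence \eqref{lasso} can be computed with any Lasso
solver, by bisection on the equation
$\lambda=6\delta(1+\|\hat\theta_\lambda\|_1)$.

Problem \eqref{step1} is convex and strictly feasible at $0$. Its constraint on the
unit circle is a linear matrix inequality, by the bounded real lemma. Problem
\eqref{step2} is a semidefinite program, strictly feasible at
$(\hat P^\top\hat P+I,I)$, and its solutions satisfy
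$\delta\|V\|_1\le\frac52\sigma^2H^2d$. Both have size polynomial in $d$ and $q$,
and can be solved to any prescribed accuracy in polynomial time. The proof uses
optimality only through \eqref{foc} and \eqref{value}, and numerical errors in
these two inequalities are at worst added to the remainder.

Finally, $\hat\Gamma$ may be replaced by any positive semidefinite matrix with
$\|\hat\Gamma-\Gamma\|_\infty\le\delta$, such as an estimate designed for heavy
tails or missing values.

\section{Conclusion}

Sparse one-step forecasting admits the fast rate in polynomial time, under weak
dependence and without eigenvalue conditions on the lags. Some questions remain.
The choice of $\delta$ uses an upper bound on the dependence constant. The optimal
dependence on $\sigma$ lies between $\sigma^{-1}$ and $\sigma^{-2}$, and we do not
know whether the factor $1/R(\theta)$ is needed under weak dependence when $d=1$.
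We also do not know whether the correction step is necessary in high dimension.

\section{Proofs}\label{sec:proofs}

Lemma~\ref{lem:GS} shows that an approximate solution of the Yule--Walker equations
certifies the curvature of the risk. Since the Lasso is such a solution, this gives
Theorem~\ref{thm1}. Lemma~\ref{lem:fact} measures the gain produced by spectral
factorization and gives Theorem~\ref{thm2}. The remaining proofs are independent of
these two lemmas.

\subsection{Proof of Theorem~\ref{thm1}}

\begin{lem}\label{lem:GS}
Let $\Gamma=(\gamma_{i-j})_{0\le i,j\le q}$ be a real positive semidefinite
Toeplitz matrix. Let $p\in\R^{q+1}$ with $p_0=1$, and put $L=\|p\|_1$ and
$\eta=\max_{1\le j\le q}|(\Gamma p)_j|$. Then, for all $v\in\R^{q+1}$,
\[
v^\top\Gamma v\ge\frac{p^\top\Gamma p}{L^2}\|v\|_2^2-\frac{9\eta}{L}\|v\|_1^2 .
\]
\end{lem}

\begin{proof}
Extend $p$ and $\gamma$ to $\Z$ by zero, and put $u_m=\sum_b\gamma_{m-b}p_b$ for
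$m\in\Z$. Thus $|u_m|\le\eta$ for $1\le m\le q$. Define two lower triangular
matrices indexed by $0,\dots,q$, and the Gohberg--Semencul matrix, by
\[
A_{km}=p_{k-m},\qquad \tilde A_{km}=p_{q+1-k+m},\qquad
G=AA^\top-\tilde A\tilde A^\top .
\]
We first show that
\begin{equation}\label{approxinv}
\|\Gamma G-u_0I\|_\infty\le2L\eta .
\end{equation}
For $0\le k,j\le q$,
\[
G_{kj}=\sum_{a=0}^j\bigl(p_a\,p_{k-j+a}-p_{q+1-a}\,p_{q+1-k+j-a}\bigr).
\]
The right-hand side vanishes for every other $k\in\Z$. For $k<0$ each term is zero.
For $k>q$, put $m=q+1-k+j\le j$. The expression becomes
$\sum_{a=0}^m(p_ap_{q+1-m+a}-p_{q+1-a}p_{m-a})$, and its two halves cancel under
$a\mapsto m-a$. We may therefore compute
$(\Gamma G)_{ij}=\sum_k\gamma_{i-k}G_{kj}$ by summing over all $k\in\Z$. As
$\gamma$ is even, we obtain, with $h=i-j$,
\begin{equation}\label{form1}
(\Gamma G)_{ij}=\sum_{a=0}^jp_au_{a+h}-\sum_{a=q+1-j}^qp_au_{a-h}.
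\end{equation}
The complete sum $\sum_{a=0}^qp_au_{a+h}=\sum_{a,b}p_ap_b\gamma_{a-b+h}$ is even in
$h$. Hence we also have
\begin{equation}\label{form2}
(\Gamma G)_{ij}=\sum_{a=0}^{q-j}p_au_{a-h}-\sum_{a=j+1}^qp_au_{a+h}.
\end{equation}
If $h\ge0$, all the indices of $u$ in \eqref{form1} lie in $\{1,\dots,q\}$, except
for the term $p_0u_0$ when $h=0$. If $h<0$, all the indices of $u$ in
\eqref{form2} lie in $\{1,\dots,q\}$. This proves \eqref{approxinv}.

The rows and columns of $A$ and $\tilde A$ have $\ell_1$-norm at most $L$. So
$w=Gv/L^2$ satisfies $\|w\|_1\le2\|v\|_1$ and
$w^\top v\le\|A^\top v\|_2^2/L^2\le\|v\|_2^2$. Suppose that $u_0\ge0$. Since
$(v-w)^\top\Gamma(v-w)\ge0$, inequality \eqref{approxinv} gives
\[
v^\top\Gamma v\ge\frac{(2v-w)^\top\Gamma Gv}{L^2}
\ge\frac{u_0}{L^2}\|v\|_2^2-\frac{8\eta}{L}\|v\|_1^2 .
\]
The inequality between the two outer terms is trivial if $u_0<0$. We conclude with
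$u_0\ge p^\top\Gamma p-L\eta$ and $\|v\|_2\le\|v\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Put $p=P_\theta^\top$, $\hat p=P_{\hat\theta}^\top$, $v=\hat p-p$, $L=\|p\|_1$,
$\hat L=\|\hat p\|_1$ and $\Delta=R(\hat\theta)-R(\theta)$. We may assume that
$\Delta>0$. By optimality, there is a subgradient $g$ of $\|\cdot\|_1$ at $\hat p$
such that $(\hat\Gamma\hat p)_j=-3\delta\hat Lg_j$ for $j\ge1$. On
$\mathcal E_\delta$, it follows that
\begin{equation}\label{kkt}
\bigl|(\Gamma\hat p)_j+3\delta\hat Lg_j\bigr|\le\delta\hat L,\qquad1\le j\le q .
\end{equation}
Since $v_0=0$ and $g^\top v\ge\hat L-L$,
\begin{equation}\label{basic}
\Delta+v^\top\Gamma v=2v^\top\Gamma\hat p
\le2\delta\hat L\bigl(\|v\|_1-3(\hat L-L)\bigr).
\end{equation}
Using $\|v\|_1\le\hat L+L$, we get
\begin{equation}\label{slow}
\Delta\le4\delta\hat L(2L-\hat L)\le4\delta L^2 .
\end{equation}
This is the first bound. It also shows that $\hat L<2L$.

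Let $S$ be the support of $\theta$, $s=|S|$, $a=\|v_S\|_1$ and $b=\|v\|_1$. As
$\hat L-L\ge b-2a$, inequality \eqref{basic} gives
$\Delta+v^\top\Gamma v\le4\delta\hat L(3a-b)$. In particular $a\le b<3a$ and
$s\ge1$. By \eqref{kkt}, Lemma~\ref{lem:GS} applies to $\hat p$ with
$\eta\le4\delta\hat L$. Since $\|v\|_2^2\ge a^2/s$, we obtain
\[
\Delta\le4\delta\hat L(3a-b)+36\delta b^2-\kappa a^2,
\qquad\text{where }\kappa=\frac{R(\hat\theta)}{s\hat L^2}>0 .
\]
Suppose that $\kappa\ge324\delta$. The right-hand side is convex in $b$ and
non-positive at $b=3a$. So $\Delta$ is at most its value at $b=a$, and
\[
\Delta\le8\delta\hat La-\frac89\kappa a^2\le\frac{18\delta^2\hat L^2}{\kappa}
\le288\,\frac{s\delta^2L^4}{R(\hat\theta)} .
\]
If $\kappa<324\delta$, we multiply the middle term of \eqref{slow} by
$324\delta/\kappa>1$. As $\max_{x\ge0}x^3(2-x)=27/16$,
\[
\Delta\le1296\,\frac{s\delta^2\hat L^3(2L-\hat L)}{R(\hat\theta)}
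\le2187\,\frac{s\delta^2L^4}{R(\hat\theta)} .
\]
In both cases we conclude with $R(\hat\theta)>R(\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

Integrals are taken with respect to the uniform probability on the unit circle.

\begin{lem}\label{lem:fact}
Let $P$ and $D$ be real $d\times d(q+1)$ matrices with $P_0=I$. Assume that
\[
W(z):=P(z)^*P(z)+D(z)^*D(z)\preceq\Lambda I\qquad\text{for }|z|=1 .
\]
Then there is a real $N\succeq0$ such that
\[
N\sim P^\top P+D^\top D,\qquad I\preceq N_{00}\preceq\Lambda I,\qquad
\tr(N_{00}-I)\ge\|D\|_2^2/\Lambda .
\]
\end{lem}

\begin{proof}
Since $\det P(0)=1$, the matrices $P(z)$ and $W(z)$ are invertible at all but
finitely many points of the circle. By Lemma~\ref{lem:FR}, $W(z)=F(z)^*F(z)$ for a
polynomial $F$ of degree at most $q$ that is invertible in the open unit disk. Put
$N_{ij}={\rm Re}(F_i^*F_j)$. Then $N\succeq0$, and comparing the Fourier
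coefficients of $W$, which are real, gives $N\sim P^\top P+D^\top D$. It suffices
to prove the other assertions for $F_0^*F_0$ in place of its real part.

First, $F_0^*F_0\preceq\sum_jF_j^*F_j=\int W\preceq\Lambda I$. Next, the rational
function $P(z)F(z)^{-1}$ is analytic in the open disk. Its operator norm is at most
$1$ on the circle, outside a finite set, so it has no pole there. The maximum
principle gives $\|F_0^{-1}\|_{\rm op}\le1$, that is, $F_0^*F_0\succeq I$.

Finally, the concavity of $\log\det$ gives, almost everywhere on the circle,
\[
\log\det W(z)\ge\log|\det P(z)|^2+\tr\bigl(W(z)^{-1}D(z)^*D(z)\bigr)
\ge\log|\det P(z)|^2+\frac{\|D(z)\|_2^2}{\Lambda}.
\]
By Jensen's formula, $\int\log|\det P|\ge0$ and
$\int\log\det W=\log\det(F_0^*F_0)$. With Parseval's identity, we get
$\tr(F_0^*F_0-I)\ge\log\det(F_0^*F_0)\ge\|D\|_2^2/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
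Put $D=\hat P-P_\theta$, $U=\tr(D\Gamma D^\top)$ and $\Lambda=5H^2$. Let $S$ be the
support of $\theta$ and $s=|S|$.

\emph{The first estimator.} Since $\Theta(L,H)$ is convex, optimality in
\eqref{step1} gives
\begin{equation}\label{foc}
2\tr(D\hat\Gamma\hat P^\top)\le3L\delta\bigl(\|\theta\|_1-\|\check\theta\|_1\bigr)
\le3L\delta\bigl(2\|D_S\|_1-\|D\|_1\bigr).
\end{equation}
The rows of $\hat P$ have $\ell_1$-norm at most $L$, so
$|\tr(D(\Gamma-\hat\Gamma)\hat P^\top)|\le L\delta\|D\|_1$. Therefore
\begin{equation}\label{loss}
R(\check\theta)-R(\theta)=2\tr(D\Gamma\hat P^\top)-U
\le6L\delta\sqrt s\,\|D\|_2-L\delta\|D\|_1-U .
\end{equation}

\emph{The value of the semidefinite program.} On the circle,
$\|\hat P(z)\|_{\rm op}\le H$ and $\|D(z)\|_{\rm op}\le2H$. So Lemma~\ref{lem:fact}
provides $N$ such that $(N,D^\top D)$ satisfies \eqref{step2}. The rows of $D$ have
$\ell_1$-norm at most $2L$, hence $\|D^\top D\|_1\le2L\|D\|_1$. Moreover,
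$\langle\hat\Gamma,D^\top D\rangle\le U+\delta\|D^\top D\|_1$. Thus
\begin{equation}\label{value}
J(\hat N,\hat V)\ge J(N,D^\top D)
\ge\frac{\sigma^2}{2\Lambda}\|D\|_2^2-U-4L\delta\|D\|_1 .
\end{equation}

\emph{The effect of the correction.} Let $E_0=(I,0,\dots,0)^\top$,
$Q=\hat N_{00}$, $e=\hat PZ_t$ and $y=Z_t-E_0e$. Then
$P_{\tilde\theta}Z_t=e+\Lambda^{-1}E_0^\top\hat Ny$. Since $\hat N\succeq0$ and
$E_0^\top\hat NE_0=Q\preceq\Lambda I$, we have
$\|E_0^\top\hat Ny\|_2^2\le\Lambda\,y^\top\hat Ny$. It follows that
\[
\|P_{\tilde\theta}Z_t\|_2^2-\|e\|_2^2
\le\frac{2e^\top E_0^\top\hat Ny+y^\top\hat Ny}{\Lambda}
=\frac{Z_t^\top\hat NZ_t-e^\top Qe}{\Lambda}.
\]
We integrate with respect to the law of $Z_t$, the estimators being fixed. By
\eqref{sim}, $\langle\Gamma,\hat N\rangle=R(\check\theta)+\langle\Gamma,\hat V\rangle$,
and so
\[
\Lambda\bigl(R(\tilde\theta)-R(\check\theta)\bigr)
\le\langle\Gamma,\hat V\rangle-\tr\bigl((Q-I)\Sigma(\check\theta)\bigr).
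\]
On $\mathcal E_\delta$,
$\langle\Gamma,\hat V\rangle\le\langle\hat\Gamma,\hat V\rangle+\delta\|\hat V\|_1$.
We also have $0\preceq Q-I\preceq(\Lambda-1)I$ and
$\sigma^2I\preceq\Sigma(\theta)\preceq2\Sigma(\check\theta)+2D\Gamma D^\top$.
Hence
\[
\tr\bigl((Q-I)\Sigma(\check\theta)\bigr)\ge\frac{\sigma^2}2\tr(Q-I)-(\Lambda-1)U .
\]
These inequalities, together with \eqref{value} and $\Lambda\ge4$, give
\begin{equation}\label{gain}
R(\tilde\theta)-R(\check\theta)\le\frac{(\Lambda-1)U-J(\hat N,\hat V)}{\Lambda}
\le U+L\delta\|D\|_1-\frac{\sigma^2}{2\Lambda^2}\|D\|_2^2 .
\end{equation}
When we add \eqref{loss} and \eqref{gain}, the terms in $U$ and in $\|D\|_1$
cancel. There remains
\[
R(\tilde\theta)-R(\theta)
\le6L\delta\sqrt s\,\|D\|_2-\frac{\sigma^2}{50H^4}\|D\|_2^2
\le450\,\frac{L^2H^4}{\sigma^2}\,s\delta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:delta}}

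(i) We recall the argument for the inequality of \cite{Rio}. Let $Y_t$ and
$h(y_1,\dots,y_n)$ be as in the definition of ${\rm WD}$, and put
$h_k(y_1,\dots,y_k)=\E h(y_1,\dots,y_k,Y_{k+1},\dots,Y_n)$. The variable
$\E[h\mid Y_1,\dots,Y_k]$ is within $\mathcal C$ of $h_k(Y_1,\dots,Y_k)$, hence
within $B+\mathcal C$ of $h_k(Y_1,\dots,Y_{k-1},0)$. Each increment of this
martingale thus lies in a predictable interval of length $2(B+\mathcal C)$. The
Azuma--Hoeffding inequality gives
\[
\P(|h-\E h|>x)\le2\exp\bigl\{-x^2/(2n(B+\mathcal C)^2)\bigr\}.
\]
An entry of $\hat\Gamma$ is a function of one pair of coordinates, with Lipschitz
constant $2B/(n-q)\le4B/n$. It deviates from its mean by more than $\delta$ with
probability at most
$2\exp\{-n\delta^2/(32B^2(B+\mathcal C)^2)\}\le2e^{-\ell}$. We take a union bound
over the $d^2(q+1)^2$ entries.

(ii) Put $n'=n-q$. An entry of $\hat\Gamma$ equals
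$(\|Y^+\|_2^2-\|Y^-\|_2^2)/(4n')$, where the Gaussian vectors
$Y^\pm=(X^a_{t-i}\pm X^b_{t-j})_{q<t\le n}$ have covariance at most $4KI$. By
Lemma~\ref{lem:LM}, with probability at least $1-4e^{-\ell}$ its deviation is at
most $4K(\sqrt{\ell/n'}+\ell/n')\le14K\sqrt{\ell/n}$. We use the same union bound.
\qed

\subsection{Proof of Theorem~\ref{thm3}}

(i) Let $\theta$ be supported on the first $q_0$ lags, with $q_0\|\theta\|_1\le1/2$.
Let $\P_\theta$ be the law of the stationary Markov chain of order $q_0$ on
$\{-1,1\}^d$ whose coordinates are independent given the past, with conditional
mean $m_t=\sum_j\theta_jX_{t-j}$. The errors $X_t-m_t$ are martingale differences
with a diagonal covariance between $\frac34I$ and $I$. On the circle, the singular
values of $P_\theta(z)$ lie in $[\frac12,\frac32]$. Hence
$\frac13I\preceq\Gamma\preceq4I$, and
\begin{equation}\label{curv}
R(\theta')-R(\theta)\ge\tfrac13\|\theta'-\theta\|_2^2\qquad\text{for all }\theta' .
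\end{equation}

To check ${\rm WD}(1,2)$, run a copy $X'$ from an independent stationary past,
drawing the signs at dates $t\ge1$ with the same uniform variables. Given both
histories, $|X_t^a-X_t'^a|$ has mean $|m_t^a-m_t'^a|$. Let $T_k$ be the expectation
of $\sum_{t=1}^k\|X_t-X_t'\|_1$ given the two pasts up to date $0$. Then
$T_k\le\|\theta\|_1(2q_0+T_k)$, so $T_k\le2$, as required.

The Kullback divergence of a sign with mean $m$ from a fair sign is at most $m^2$.
By the chain rule and convexity, the laws of the sample satisfy
$\mathcal K(\P_\theta,\P_0)\le n\E\|m_1\|_2^2\le4n\|\theta\|_2^2$.

Take $\Omega$ as in Lemma~\ref{lem:fano}, and $\theta=\alpha\omega$ for
$\omega\in\Omega\cup\{0\}$, where $\alpha^2=\log(M/s)/(200n)$. By assumption,
$q_0s\alpha\le1/2$. The divergences are at most
$s\log(M/s)/50\le\frac1{10}\log|\Omega|$, and the squared distances between these
parameters are at least $s\alpha^2/2$. By Lemma~\ref{lem:fano}, for one of them
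$\|\theta^\dagger-\theta\|_2^2\ge s\alpha^2/8$ with probability at least $1/7$. We
conclude with \eqref{curv}.

(ii) Put $\mu=(16n\sigma)^{-1/2}\le\sigma/4$. Let $(\xi_t)$ be iid fair signs. Let
$(\zeta_t)$ be an independent stationary chain which, at each date and with
probability $\sigma$, is replaced by a fresh sign of mean $\pm\mu$. The two
hypotheses correspond to the choice of $\pm$. Define
$X_t=(\sigma\zeta_t\xi_t,\ \xi_{t-1})^\top$. Two copies that share all their
randomness after date $0$ are at expected total distance at most
$2+2\sigma\sum_{t\ge1}(1-\sigma)^t\le4$, whatever their pasts. So ${\rm WD}(1,4)$
holds.

The regressor $X^1_{t-1}$ is orthogonal to all the other regressors. The only
correlation between a regressor and a coordinate of $X_t$ is
$\E X_t^2X^1_{t-1}=\pm\sigma\mu$. Thus the best linear predictor $\theta$ has the
single non-zero entry $\pm\mu/\sigma$, and
$\Sigma(\theta)={\rm diag}(\sigma^2,1-\mu^2)$. If the corresponding entry of
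$\theta^\dagger$ does not have the right sign, then
$R(\theta^\dagger)-R(\theta)\ge\mu^2$.

The sample involves on average at most $1+n\sigma\le2n\sigma$ fresh signs. Each
contributes $\mu\log\frac{1+\mu}{1-\mu}\le3\mu^2$ to the Kullback divergence
between the hypotheses, which is therefore at most $3/8$. By Pinsker's inequality,
their total variation distance is at most $1/2$. So under one of them the sign is
missed with probability at least $1/4$. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Let $k$ be the smallest integer with $k^3>2/\delta$. Then $k^3\le16/\delta$ and
$3k\le8\delta^{-1/3}$. Put $\beta(z)=(1+z+\dots+z^{k-1})/k$ and
$\theta(z)=\sum_j\theta_jz^j=z^2\beta(z)^3/2$. This polynomial has degree $3k-1$,
and $\|\theta\|_1=1/2$. Let $X_t=\sum_ja_j\xi_{t-j}$, where the $\xi_t$ are iid
fair signs and
\[
\sum_ja_jz^j=\frac{1-z}{1-\theta(z)}=\sum_{i\ge0}(1-z)\theta(z)^i .
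\]
Note that $(1-z)\beta(z)=(1-z^k)/k$. For $i\ge1$, the $i$-th term above therefore
has degree at most $3ki$ and coefficients of $\ell_1$-norm at most $2^{1-i}/k$.
Hence $\sum_j|a_j|\le4$ and $\sum_jj|a_j|\le13$, which gives ${\rm WD}(4,26)$.

The error of $\theta$ is $\xi_t-\xi_{t-1}$. It has variance $2$ and is orthogonal
to $X_{t-j}$ for $j\ge2$. For these $j$, it follows that $\E X_tX_{t-j}$ is a
Fourier coefficient of $\theta(z)|1-z|^2\,|1-\theta(z)|^{-2}$. The coefficients of
$\theta(z)(1-z)^2=z^2\beta(z)(1-z^k)^2/(2k^2)$ are bounded by $k^{-3}$, and those
of $|1-\theta(z)|^{-2}$ have $\ell_1$-norm at most $4$. So
$|\Gamma_{0j}|\le4/k^3<2\delta$. On $\mathcal E_\delta$ we get
$|\hat\Gamma_{0j}|<3\delta$ for all $j\ge2$, which forces $\hat\theta=0$.

The first $k$ non-zero coefficients of $(1-z)\theta(z)$ are $i/(2k^3)$,
$1\le i\le k$. Therefore
\[
R(0)-R(\theta)=\int\frac{|(1-z)\theta(z)|^2}{|1-\theta(z)|^2}
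\ge\frac49\cdot\frac1{12k^3}\ge\frac{\delta}{432}.
\]
This ends the proof. \qed

\appendix

\section{Spectral factorization, Gaussian quadratic forms and Fano's method}

\begin{lem}[Matrix Fej\'er--Riesz theorem, \cite{Ros}]\label{lem:FR}
Let $W(z)=\sum_{|k|\le q}W_kz^k$ be a $d\times d$ matrix function that is positive
definite almost everywhere on the unit circle. There is a $d\times d$ matrix
polynomial $F$ of degree at most $q$ such that $W(z)=F(z)^*F(z)$ for $|z|=1$ and
$\det F(z)\ne0$ for $|z|<1$.
\end{lem}

\begin{lem}[{\cite[Lemma 1]{LM}}]\label{lem:LM}
Let $Y$ be a centered Gaussian vector in $\R^k$ with covariance at most $\nu I$,
and let $x>0$. With probability at least $1-2e^{-x}$,
$\bigl|\|Y\|_2^2-\E\|Y\|_2^2\bigr|\le2\nu(\sqrt{kx}+x)$.
\end{lem}

\begin{lem}[{\cite[Lemma 4.10]{Mas} and \cite[Theorem 2.5]{Tsy}}]\label{lem:fano}
(a) If $1\le s\le M/4$, there is a set $\Omega\subset\{0,1\}^M$ of vectors with
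exactly $s$ ones, at mutual Hamming distances at least $s/2$, such that
$\log|\Omega|\ge\frac s5\log(M/s)$.

(b) Let $k\ge2$ and let $\theta^0,\dots,\theta^k$ be at mutual distances at least
$2\rho$, with $\mathcal K(\P_{\theta^j},\P_{\theta^0})\le\frac1{10}\log k$ for all
$j$. For any estimator $\theta^\dagger$, there is a $j$ such that, under
$\P_{\theta^j}$, the distance from $\theta^\dagger$ to $\theta^j$ is at least
$\rho$ with probability at least $1/7$.
\end{lem}

\end{document}
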